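# THE PRICE OF A BUDGET WITH SEVERAL PRIVATE COSTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A platform with budget $B$ awards one contract to risk-neutral providers that offer many service tiers. Each tier uses a public vector of $d$ resources, with entries in $\{0,\dots,\Delta\}$, and each provider privately knows its $d$ unit costs. We ask what factor of the optimal welfare a truthful mechanism must lose when every realized payment has to cover the provider's cost and fit the budget. We give three answers, none of which restricts running time. First, for mechanisms that are truthful in expectation the worst-case factor is $(1+o(1))\,d\ln(\Delta\sqrt d)$ as $d\Delta\to\infty$, with matching upper and lower bounds. The guarantee holds for arbitrary qualities and any number of tiers and providers. Second, for universally truthful mechanisms the factor is exactly $(\Delta+1)^d-1$, and it stays superpolynomial in $d$ if they may spend any fixed multiple of the budget. Third, the first formula also holds when the platform signs many contracts and its value is subadditive across providers. The mechanism lets the winning provider choose a lottery, and then substitutes another lottery that contains the optimal tier and has the same expected cost for every type.

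## 1 INTRODUCTION

A provider's catalogue is usually much longer than its list of secrets. A language-model provider can offer thousands of configurations whose costs all derive from a few unit prices, for accelerator time, memory and energy. A supplier of $d$ items with additive costs offers $2^d-1$ bundles and has $d$ private numbers. The platform's value for a configuration or a bundle need not have any such structure. The question is whether the loss caused by a payment cap grows with the catalogue or only with the private information behind it.

Anonymous (2026) studies the two extreme cases for deterministic mechanisms. With one private cost and two tiers, a budget-clipped VCG menu is optimal, although its welfare ratio can be arbitrarily close to zero. With a separate private cost for each tier, no positive ratio is possible once the budget separates two qualities. The difficulty is the same in both cases. When the best tier costs nearly $B$, the platform has no money left to make it more attractive than a cheap one.

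An obvious remedy is to offer one randomly chosen tier. This loses a factor equal to the number of tiers, and we show that in the worst case no randomization over deterministic truthful mechanisms does better.

The mechanism we study does not try to make the provider prefer the best tier. It sells lotteries, on a menu designed so that the provider's favourite lottery spreads over all directions of its acceptable tiers. That lottery has the same mean resource vector as another one in which the best tier has substantial probability. No type of provider distinguishes the two, so the platform can run the second.

**Contributions.** Call the best achievable approximation factor the *price* of the budget. The benchmark is the full offline optimum, and participation and budget constraints hold in every realization.

*The price is the logarithm of a determinant.* For real multipliers, the price under truthfulness in expectation is at most $\ln D+O(d\ln(3+\ln D/d))$, where $D$ is a ratio of determinants formed from a provider's multipliers (Theorems 1 and 2). For entries in $\{0,\dots,\Delta\}$ this is at most $(1+o(1))\,d\ln(\Delta\sqrt d)$. In the worst case the bound is sharp, including its leading constant (Theorem 3, the main result).

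*Universal truthfulness is exponentially worse.* Its worst-case price is $(\Delta+1)^d-1$ (Theorem 4). For an arbitrary catalogue of bundles of $d$ items, the two worst-case prices are therefore $(\frac12+o(1))\,d\ln d$ and $2^d-1$.

*The rate survives in markets with many contracts.* If the value is subadditive across providers, the upper bound grows by an additive constant. For arbitrary values and $n$ providers it is $O(n^2d\ln(2nd\Delta))$, provided that a provider may be paid without receiving a contract (Theorem 5).

These guarantees need risk-neutral providers and costs that are exactly linear in the private numbers. The mechanisms are explicit and finite, but we do not claim that they run in polynomial time.

## 2 RELATED WORK

**Budget-feasible and service-level mechanism design.** In the model of Singer (2010) each seller has one item. Constant factors are known there for subadditive value (Bei et al., 2012; Anagnostides et al., 2026) and for additive net welfare (Eden et al., 2026).

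Two papers besides Anonymous (2026) are close to ours. Chan & Chen (2014) treat sellers of identical units, which is a case of $d=1$. With $k$ units they prove a lower bound of $\ln k$. They also give a $(1+\ln k)$-approximation to the best single-seller value, with the budget met in expectation. Our Lemma 2 extends their telescoping argument. Neogi et al. (2025) treat multi-item sellers. They show that the loss against the offline optimum can be linear in the number of items, and that this is tight for XOS values. Their constant factors are for XOS values against a benchmark that discards one seller. We keep the offline optimum and assume nothing about values within a provider's catalogue. We know of no earlier bound polynomial in $d$ and $\log\Delta$ in that setting.

**Lotteries with a given mean.** Implementing the same expectation by a different lottery preserves truthfulness in expectation. This principle is used in auctions (Lavi & Swamy, 2011), delegation (Kleiner, 2022) and fair division (Babaioff et al., 2026). What we add is a menu on which the chosen mean always has a decomposition that contains any desired acceptable tier and no unacceptable one.

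**Determinants and independence.** Our independent sequences are relatives of dissociated sets (Tao & Vu, 2006), barycentric spanners (Awerbuch & Kleinberg, 2008) and the eluder dimension (Russo & Van Roy, 2013). The factor $\sqrt d$ in the lower bound uses the Möbius-function construction from coin weighing (Lindström, 1971), which is related to the large-weight threshold gates of Håstad (1994). Theorem 4(b) uses the fingerprinting idea from communication complexity (Kushilevitz & Nisan, 1997).

## 3 PRELIMINARIES

**The procurement environment.** Provider $i\in[n]$ has a finite set of tiers. Tier $t$ has public quality $q_{i,t}\ge0$ and a public nonzero multiplier $\lambda_{i,t}\in\mathbb R^d_{\ge0}$. The provider's private type is $\theta_i\in\mathbb R^d_{\ge0}$, and the tier costs it $c_{i,t}(\theta_i)=\langle\lambda_{i,t},\theta_i\rangle$. Until Section 7, at most one contract $(i,t)$ is awarded. The two models of Anonymous (2026) are the case $d=1$ and the case where the multipliers are the unit vectors.

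**Mechanisms and incentive properties.** A mechanism maps reports $r$ to a lottery over outcomes and nonnegative payments. It is *individually rational* (IR) if, in every realization, each provider is paid at least its reported cost. It is *budget-feasible* (BF) if, in every realization, payments total at most $B>0$.

It is *truthful in expectation* (TIE) if the true report maximizes a provider's expected payment minus cost, whatever the others report. It is *universally truthful* if it is a report-independent distribution over deterministic dominant-strategy truthful mechanisms.

**Welfare benchmark.** Contract $(i,t)$ has welfare $q_{i,t}-c_{i,t}$, and buying nothing has welfare $0$. With $\max\emptyset=-\infty$, put
$$w_i=\max_{t:\,c_{i,t}\le B}(q_{i,t}-c_{i,t}),\qquad W_{-i}=\max\Big\{0,\max_{j\ne i}w_j\Big\},\qquad \mathrm{OPT}=\max\Big\{0,\max_i w_i\Big\}.$$
A mechanism has *factor* $P\ge1$ if its expected welfare under truthful reports is at least $\mathrm{OPT}/P$ at every profile. The *price* of an instance is the infimum of the factors of truthful, IR, BF mechanisms.

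We write $P_{\rm exp}(d,\Delta)$, $P_{\rm univ}(d,\Delta)$ and $P_{\rm det}(d,\Delta)$ for the supremum of the price over all instances with multipliers in $\{0,\dots,\Delta\}^d$. The subscripts refer to TIE, universally truthful and deterministic mechanisms.

## 4 THE SHAPE OF TRUTHFUL LOTTERIES

Lotteries leave the platform a free choice. Take $d=1$ and multipliers $1,2,3$. At every type, tier 2 costs as much as a fair coin flip between tiers 1 and 3. A platform that offers only tier 2, at price $B$, can therefore substitute the coin flip whenever the report makes tier 3 affordable. Incentives do not change.

To do this in general, fix one provider and let $a_t=(1,\lambda_t)\in\mathbb R^{d+1}$. Its *spread* $D\ge1$ is the largest absolute determinant of a change of basis between two bases of the same subspace, both consisting of vectors $a_t$. Define
$$L(d,D)=\ln D+8(d+1)\ln\Big(3+\frac{\ln D}{d+1}\Big).\tag{1}$$

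**Definition 1 (independent sequence).** A finite sequence of tiers $(t_1,\dots,t_k)$, with repetitions allowed, is *$\varepsilon$-independent* if no $a_{t_j}$ can be written as $\sum_{l<j}y_la_{t_l}$ with all $|y_l|\le\varepsilon$.

Every subsequence of an $\varepsilon$-independent sequence is $\varepsilon$-independent, including the empty one.

**Theorem 1 (substitution).** *Fix one provider with spread $D$, and prices $p_t\le B$. Call tier $t$ acceptable at report $r$ if $c_t(r)\le p_t$. Let $t^\star(r)$ be any rule that names an acceptable tier whenever one exists. There is a TIE, IR, BF mechanism that awards only acceptable tiers, pays only upon an award, and awards $t^\star(r)$, when it exists, with probability at least $1/L(d,D)$.*

The rule $t^\star$ need not be monotone in any sense. The mechanism uses $\varepsilon=1/(2+\frac{\ln D}{d+1})$ and the maximum length $K$ of an $\varepsilon$-independent sequence. If no tier is acceptable, it buys nothing. Otherwise it takes three steps.

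1. *Choose.* Among the $\varepsilon$-independent sequences that maximize $\sum_j(p_{t_j}-c_{t_j}(r))$, take a longest one, $(t_1,\dots,t_k)$.
2. *Substitute.* Write $a_{t^\star}=\sum_jy_ja_{t_j}$ with all $|y_j|\le\varepsilon$. Put probability $1/(\varepsilon K)$ on $t^\star$ and probability $(1-y_j/\varepsilon)/K$ on each term $t_j$. With the remaining probability buy nothing.
3. *Pay.* If $t$ is drawn, pay $c_t(r)+\gamma(B-c_t(r))$, where
$$\gamma=\frac{\sum_j(p_{t_j}-c_{t_j}(r))}{\sum_j(B-c_{t_j}(r))}\qquad(0/0:=0).$$

*Proof sketch; Appendix A.1.* Appending $t^\star$ would not lower the objective, so it must destroy independence. This supplies the coefficients in step 2. In expectation, every type experiences the outcome as selling each $t_j$ at price $p_{t_j}$ with probability $1/K$, and step 1 optimizes that payoff. Finally, each term that does not raise the rank multiplies a sum of determinants by at least $1+\varepsilon$, which gives $\varepsilon K\le L(d,D)$. □

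## 5 THE PRICE OF A BUDGET

Competition enters through the clipped prices of Anonymous (2026).

**Definition 2 (clipped lottery).** Compute $w_i$ and $W_{-i}$ from the reports. If every $w_i<0$, buy nothing. Otherwise select the smallest-index provider $i$ that maximizes $w_i$. Run the mechanism of Theorem 1 on it, with prices
$$p_{i,t}=\min\{q_{i,t}-W_{-i},\,B\}$$
and with $t^\star$ an affordable tier attaining $w_i$.

If the selected provider instead sells a surplus-maximizing tier at its price, we recover the budget-clipped VCG menu, BC-VCG, up to tie-breaking.

### 5.1 Any number of providers and tiers

**Theorem 2 (upper bound).** *The clipped lottery is TIE, IR and BF, and it pays only the awarded provider. Under truthful reports no realization has negative welfare. When $\mathrm{OPT}>0$, an optimal contract is awarded with probability at least $1/\max_iL(d,D_i)$, where $D_i$ is the spread of provider $i$. Hence the mechanism has factor $\max_iL(d,D_i)$.*

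The proof is in Appendix A.2.

### 5.2 Integer multipliers: the sharp rate

Write $H_k=1+\frac12+\dots+\frac1k$ and $d'=d-1-\lceil\log_2d\rceil$.

**Theorem 3 (price of a budget, $d$ private costs).** *For all integers $d,\Delta\ge1$:*

(a) $P_{\rm exp}(d,\Delta)\le L\big(d,\ \Delta^d(d+1)^{(d+1)/2}\big)$;

(b) $P_{\rm exp}(d,\Delta)\ge dH_\Delta$;

(c) *if $d'\ge1$, then* $P_{\rm exp}(d,\Delta)\ge d'\ln\big(\Delta\sqrt{d'}/4\big)$.

*Both lower bounds hold with one provider. Consequently*
$$P_{\rm exp}(d,\Delta)=(1+o(1))\;d\,\ln\big(\Delta\sqrt d\big)\qquad\text{as }d\Delta\to\infty.\tag{2}$$

*Proof sketch; Appendix A.3.* Part (a) combines Theorem 2 with Hadamard's inequality. For the lower bounds we move along a path of types on which ever better tiers become affordable. Serving each new tier adds to the provider's rent, and the budget limits the total. The rent counts the scales taken by a linear function of the multipliers. Coordinate directions supply about $d\ln\Delta$ scales, and nearly dependent directions supply about $\frac12d\ln d$ more. □

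The two bounds meet at the logarithm of Hadamard's bound $(\Delta\sqrt d)^d$. Asymptotically, then, the determinant in the analysis measures a loss that some catalogues force on every mechanism.

## 6 PUBLIC COINS: WHAT THE LOTTERY BUYS

A universally truthful mechanism must remain truthful after its coins are revealed. It therefore cannot rely on a provider's indifference between two lotteries.

**Theorem 4 (universal truthfulness).**

(a) $P_{\rm univ}(d,\Delta)=(\Delta+1)^d-1$. *If this number is at least $2$, then $P_{\rm det}(d,\Delta)=\infty$.*

(b) *For every $\kappa\ge1$ and integer $b\ge1$ there is a one-provider instance with $\Delta=1$ and $d=O(\kappa^2b^6)$ with the following property. Every universally truthful IR mechanism that never pays more than $\kappa B$ has factor at least $2^b/(4\kappa)$ against the optimum for budget $B$.*

The proof is in Appendix A.4. The deterministic statement also follows from Anonymous (2026) and is included for comparison.

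Part (a) uses tiers that cost exactly $B$. Part (b) shows that a large gap remains away from that boundary. For fixed $\kappa$ the loss is $\exp(\Omega(d^{1/6}))$, while the clipped lottery loses $O(d\log d)$ within the original budget.

## 7 SEVERAL CONTRACTS

Now let an *allocation* $o$ assign at most one tier to each provider. The platform has a public family of feasible allocations, containing the empty one, and a public value $v\ge0$ with $v(\emptyset)=0$. Welfare is $v(o)-c(o)$, where $c(o)$ is the total cost. The benchmark $\mathrm{OPT}$ maximizes welfare over feasible allocations with $c(o)\le B$.

Write $o|S$ for the restriction of $o$ to the providers in $S$. The market is *complement-free* if single contracts are feasible, restrictions of feasible allocations are feasible, and $v(o)\le v(o|S)+v(o|S^c)$ for all feasible $o$ and all $S$. This places no condition on the values of one provider's tiers.

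**Theorem 5 (several contracts).**

(a) *Every complement-free market has a TIE, IR, BF mechanism that pays only awarded providers and has factor $\max_iL(d,D_i)+131$. Hence (2) is also the worst-case price over complement-free markets with multipliers in $\{0,\dots,\Delta\}^d$.*

(b) *Every market with such multipliers has a TIE, IR, BF mechanism with factor $O(n^2d\ln(2nd\Delta))$. This mechanism may pay a provider that receives no contract.*

Part (a) mixes the clipped lottery with mechanisms that recover the welfare outside the best provider. The tools for that second task come from earlier work. They are random sampling (Bei et al., 2012), capped VCG together with a second-best-provider step (Neogi et al., 2025), and the smoothing of a subadditive function into one whose marginals have a bounded sum (Anagnostides et al., 2026). Appendix A.5 proves the versions we need.

## 8 CONCLUSION

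With linear costs and risk-neutral providers, the loss from a budget is controlled by the number of private costs and the precision of the public multipliers. Its worst-case value is asymptotically $d\ln(\Delta\sqrt d)$, although the catalogue may contain exponentially many tiers of unrelated quality. Reaching this rate requires truthfulness in expectation.

Two questions remain open. One is whether a factor polynomial in $d$ and $\log\Delta$ can be achieved in time polynomial in the size of the instance. The other is the correct dependence on $n$ when providers are complements.

## REFERENCES

I. Anagnostides, K. Bhawalkar, C. Liaw, A. Mehta, G. Velegkas, and W. Zheng. From compensation design to budget-feasible mechanisms: A constant approximation for subadditive valuations. arXiv:2608.04337, 2026.

Anonymous. The price of a budget in tiered procurement. Manuscript under review, 2026.

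B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 2008.

M. Babaioff, U. Feige, and N. Manaker Morag. Truthful-in-expectation mechanisms for MMS approximation. arXiv:2604.27211, 2026.

X. Bei, N. Chen, N. Gravin, and P. Lu. Budget feasible mechanism design: From prior-free to Bayesian. *STOC*, 2012.

H. Chan and J. Chen. Truthful multi-unit procurements with budgets. *WINE*, 2014.

A. Eden, K. Goldner, E. Kerner, and T. Tsilivis. From welfare to utility: Generalized objectives in budget-feasible procurement. arXiv:2607.00101, 2026.

J. Håstad. On the size of weights for threshold gates. *SIAM Journal on Discrete Mathematics*, 1994.

A. Kleiner. Optimal delegation in a multidimensional world. arXiv:2208.11835, 2022.

E. Kushilevitz and N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.

R. Lavi and C. Swamy. Truthful and near-optimal mechanism design via linear programming. *Journal of the ACM*, 2011.

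B. Lindström. On Möbius functions and a problem in combinatorial number theory. *Canadian Mathematical Bulletin*, 1971.

R. Neogi, K. Pashkovich, and C. Swamy. Multidimensional budget-feasible mechanism design. arXiv:2508.09367, 2025.

D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.

Y. Singer. Budget feasible mechanisms. *FOCS*, 2010.

T. Tao and V. Vu. *Additive Combinatorics*. Cambridge University Press, 2006.

## A PROOFS

### A.1 Theorem 1

**Lemma 1 (independent sequences are short).** *For $\varepsilon=1/(2+\frac{\ln D}{d+1})$, the length $k$ of every $\varepsilon$-independent sequence satisfies $\varepsilon k\le L(d,D)$.*

*Proof.* Assume $k\ge d+1$, since otherwise the claim is immediate. Identify each term with its vector $a_t$. Call a term a *pivot* if it lies outside the span of the earlier terms. Let $b_1,\dots,b_\varrho$ be the pivots in order, so $\varrho\le d+1$.

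Suppose the first $j$ terms contain $s$ pivots. Let $\det_s$ be the determinant on their span, in the basis $b_1,\dots,b_s$, and put
$$V_j=\sum_{S\subseteq[j],\,|S|=s}|{\det}_s(S)|.$$
Then $V_1=1$. By the definition of the spread, $V_k\le\binom k\varrho D$.

If term $j+1$ is a pivot, every basis of the larger span contains it, and $|\det_{s+1}(S,b_{s+1})|=|\det_s(S)|$. Thus $V_{j+1}=V_j$.

If term $j+1$ is a non-pivot $a$, then
$$V_{j+1}-V_j=\sum_{S'\subseteq[j],\,|S'|=s-1}|{\det}_s(S',a)|.$$
For each basis $S\subseteq[j]$, Cramer's rule expands $a$ in $S$. The coefficient of term $l\in S$ has absolute value $|\det_s(S\setminus l,a)|/|\det_s(S)|$. Averaging these expansions with weights $|\det_s(S)|/V_j$ gives $a=\sum_{l\le j}y_la_{t_l}$ with
$$|y_l|\le\frac1{V_j}\sum_{S\ni l}|{\det}_s(S\setminus l,a)|\le\frac{V_{j+1}-V_j}{V_j}.$$
Independence therefore forces $V_{j+1}>(1+\varepsilon)V_j$. Altogether,
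$$(1+\varepsilon)^{k-\varrho}\le\binom k\varrho D.$$

Put $x=k/(d+1)\ge1$, $\ell=\ln D/(d+1)$ and $u=\ell+2=1/\varepsilon$. We have $\binom k\varrho\le(ex)^{d+1}$ and $\ln(1+\varepsilon)\ge1/(u+1)$, so
$$x-1\le(u+1)(\ell+1+\ln x).$$
Insert the tangent bound $\ln x\le x/(u+1)^2+2\ln(u+1)-1$ and rearrange. Using $u\ge2$,
$$\frac xu\le\frac{u+1}{u^2}+\Big(1+\frac1u\Big)^2\big(\ell+2\ln(u+1)\big)\le\ell+\frac{11}4+\frac92\ln(\ell+3)\le\ell+8\ln(\ell+3).$$
Multiplying by $d+1$ proves the lemma. □

*Proof of Theorem 1.* By Lemma 1, $K$ is finite and $\varepsilon K\le L(d,D)$.

*The lottery exists.* Every term chosen in step 1 is acceptable, since deleting an unacceptable term preserves independence and raises the objective. Appending $t^\star$ gives a longer sequence with at least the same objective, so that sequence is not independent. Only its last term can violate Definition 1, which gives the coefficients $y_j$.

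The weights in step 2 are nonnegative. If $x_t$ is the total weight on tier $t$, then
$$\sum_tx_ta_t=\frac{a_{t^\star}}{\varepsilon K}+\sum_j\frac{1-y_j/\varepsilon}{K}\,a_{t_j}=\frac1K\sum_ja_{t_j}.\tag{3}$$
The first coordinate of (3) says that $\sum_tx_t=k/K\le1$. So the weights form a lottery on acceptable tiers, and $x_{t^\star}\ge1/L(d,D)$.

*Participation and budget.* Acceptable tiers satisfy $c_t(r)\le p_t\le B$. Hence $\gamma\in[0,1]$, and the payment for tier $t$ lies in $[c_t(r),B]$.

*Incentives.* For a fixed report, both the payment for $t$ and its true cost are linear functions of $a_t$. By (3) and the choice of $\gamma$, type $\theta$ reporting $r$ has expected utility
$$\frac1K\sum_j\big(p_{t_j}-c_{t_j}(\theta)\big),\tag{4}$$
where $(t_j)$ is the sequence chosen at $r$, taken to be empty if no tier is acceptable. The true report selects a maximizer of (4) over all $\varepsilon$-independent sequences. □

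### A.2 Theorem 2

Fix $i$ and the other reports, which fixes the prices $p_{i,t}$. Every report gives $i$ the utility (4) of some independent sequence, the empty one if $i$ is not selected.

If the true report makes $i$ selected, it attains the maximum of (4). If it does not, then $w_i\le W_{-i}$ at the true type. In that case each tier has either $c_{i,t}>B$ or $q_{i,t}-W_{-i}\le c_{i,t}$. No tier has positive surplus, so no report earns more than $0$. The mechanism is therefore TIE. The properties IR and BF come from Theorem 1.

A tier is acceptable exactly when it costs at most $B$ and has welfare at least $W_{-i}\ge0$. The selected provider has $w_i\ge W_{-i}$, so $t^\star$ is acceptable. It is awarded with probability at least $1/L(d,D_i)$, and all other realizations have nonnegative welfare. □

The same argument, with single tiers in place of sequences, shows that BC-VCG is truthful, IR and BF. It also shows that when BC-VCG selects provider $i$, its welfare is at least $W_{-i}$.

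### A.3 Theorem 3

**(a)** Let the columns of $A$ and $A'=AM$ be two bases of one $s$-dimensional subspace, both consisting of vectors $a_t$. Choose $s$ rows on which $A$ has a nonzero minor. That minor is an integer, so $|\det M|$ is at most the absolute value of the corresponding minor of $A'$.

The constant row of $A'$ has norm $\sqrt s$, and each of the other $d$ rows has norm at most $\Delta\sqrt s$. Hadamard's inequality gives $D\le\Delta^d(d+1)^{(d+1)/2}$. Since $L$ increases in $D$, Theorem 2 gives (a).

**A common step.** All our lower bounds use one provider with tiers $1,\dots,m$ and qualities $q_t=BQ^t$, for a large $Q$. Write $x_t(\theta)$ for the probability that tier $t$ is awarded at type $\theta$.

Suppose that at $\theta$ tier $k$ costs at most $B$ and no higher tier can be awarded. Then $\mathrm{OPT}\ge q_k-B$, while expected welfare is at most $x_k(\theta)q_k+q_k/Q$. A mechanism with factor $P$ therefore satisfies
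$$x_k(\theta)\ge\frac1P-\frac2Q.\tag{5}$$

**Lemma 2 (ladders).** *Let $\xi\in\mathbb R^d$ be such that $\varphi_t=\langle\lambda_t,\xi\rangle$ satisfies $0<\varphi_1<\dots<\varphi_m$, and put $\varphi_{m+1}=\infty$. Assume that either*

(i) *$\xi\ge0$, or*

(ii) *some $\eta$ with all coordinates positive has $\langle\lambda_t,\eta\rangle=1$ for all $t$.*

*Then the supremum over $Q$ of the TIE price is at least $\sum_{k=1}^m(1-\varphi_k/\varphi_{k+1})$.*

*Proof.* We define types $\theta^1,\dots,\theta^{m+1}$. In case (i), let $s=B$ and $\theta^k=B\xi/\varphi_k$. In case (ii), let $\theta^k=(B-s)\eta+s\xi/\varphi_k$, with $s\in(0,B)$ small enough that all these vectors are nonnegative. In both cases
$$c_t(\theta^k)=B-s+s\varphi_t/\varphi_k.$$
For $k\le m$, exactly the tiers $t\le k$ are affordable at $\theta^k$. By IR and BF no other tier is awarded, so (5) applies.

Let $U(\theta)$ be the truthful expected utility. Every cost falls from $\theta^k$ to $\theta^{k+1}$, and type $\theta^{k+1}$ may report $\theta^k$. Hence
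$$U(\theta^{k+1})\ge U(\theta^k)+x_k(\theta^k)\,s\,(1-\varphi_k/\varphi_{k+1}).\tag{6}$$

We claim that $U(\theta^{m+1})-U(\theta^1)\le s$. In case (i) this holds because $0\le U\le B$.

In case (ii), fix $\delta>0$. At the type $(B+\delta)\eta$ no tier is affordable, so nothing is bought. Let $\pi$ be its expected payment. Type $\theta^1$ may imitate it, so $U(\theta^1)\ge\pi$. It may in turn imitate $\theta^{m+1}$, whose costs are all lower by $s+\delta$, so $\pi\ge U(\theta^{m+1})-s-\delta$. Letting $\delta\to0$ proves the claim.

Summing (6) and using (5) gives
$$\Big(\frac1P-\frac2Q\Big)\sum_k(1-\varphi_k/\varphi_{k+1})\le1.$$
Now let $Q\to\infty$. □

We apply the lemma to tiers arranged in blocks with distinct integer labels $\alpha$. Suppose tier $k\in[N_\alpha]$ of block $\alpha$ has $\varphi=Z^\alpha(k+O(1/Z))$ as $Z\to\infty$. For large $Z$ these values are positive and ordered lexicographically by $(\alpha,k)$.

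In the limit, tier $k<N_\alpha$ contributes $1/(k+1)$ to the sum in Lemma 2, and the last tier of the block contributes $1$. The resulting lower bound is
$$\sum_\alpha H_{N_\alpha}.\tag{7}$$

**(b)** Take the multipliers $ke_\alpha$ for $\alpha\in[d]$ and $k\in[\Delta]$, and set $\xi_\alpha=Z^\alpha$. Case (i) applies, and (7) equals $dH_\Delta$.

**(c)** Identify each integer in $\mathcal A=\{0,\dots,d'-1\}$ with the set of positions of its binary ones. The family $\mathcal A$ is closed under taking subsets, and $\beta\subseteq\alpha$ implies $\beta\le\alpha$. Index the first $d'$ coordinates by $\mathcal A$. For $f\in\mathbb R^{\mathcal A}$ and $\beta\in\mathcal A$, define the linear functional
$$\mu_\beta(f)=\sum_{\tau\subseteq\beta}(-1)^{|\beta\setminus\tau|}f(\tau).$$

*The tiers.* For $\alpha\in\mathcal A$, let $E_\alpha$ be the family of subsets $\tau\subseteq\alpha$ with $|\alpha\setminus\tau|$ even. Put $N_\alpha=\Delta|E_\alpha|\ge\Delta2^{|\alpha|-1}$. For each $k\in[N_\alpha]$, choose a function $F:2^\alpha\to\{0,\dots,\Delta\}$ that is supported on $E_\alpha$ and sums to $k$. Set $f_{\alpha,k}(\tau)=F(\tau\cap\alpha)$ for $\tau\in\mathcal A$.

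Then $\mu_\alpha(f_{\alpha,k})=k$. If $\beta>\alpha$, then $\beta$ contains a position outside $\alpha$. The function $f_{\alpha,k}$ does not depend on that position, so the terms of $\mu_\beta(f_{\alpha,k})$ cancel in pairs. The linear functional $\varphi=\sum_\beta Z^\beta\mu_\beta$ therefore satisfies
$$\varphi(f_{\alpha,k})=Z^\alpha\big(k+O(1/Z)\big).$$

*Condition (ii).* There are $g=1+\lceil\log_2d\rceil$ coordinates left. Complete each $f=f_{\alpha,k}$ to a multiplier by filling them with the base-$(\Delta+1)$ digits of $d'\Delta-\sum_\tau f(\tau)$. The digits fit because $(\Delta+1)^g>d'\Delta$. Let $\varphi$ ignore these coordinates. The positive vector
$$\eta=\frac1{d'\Delta}\big(1,\dots,1;\ 1,\Delta+1,\dots,(\Delta+1)^{g-1}\big)$$
has inner product $1$ with every multiplier, so case (ii) applies.

*The count.* Bit $j$ is set in at least $(d'-2^j)/2$ members of $\mathcal A$. Summing over $0\le j\le\lfloor\log_2d'\rfloor$ gives $\sum_\alpha|\alpha|\ge\frac{d'}2\log_2d'-d'$. Since $H_N\ge\ln N$, the bound (7) is at least
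$$d'\ln\frac\Delta2+\ln2\sum_\alpha|\alpha|\ \ge\ d'\ln\frac{\Delta\sqrt{d'}}4.$$

**The limit (2).** Put $\Lambda=\ln(\Delta\sqrt d)$, which tends to infinity with $d\Delta$. Part (a) gives the upper bound $d\Lambda+O(d\ln(4+\Lambda))$.

For the lower bound it suffices to consider sequences along which either $d\to\infty$, or $d$ is bounded and $\Delta\to\infty$. Part (c) gives $(1-o(1))d\Lambda$ in the first case, and part (b) gives it in the second. □

### A.4 Theorem 4

**(a)** Let $N=(\Delta+1)^d-1$.

*Upper bound.* Draw one of the $N$ nonzero vectors uniformly. For each provider keep only a best-quality tier with that multiplier, if there is one, and run BC-VCG. With at most one tier per provider, BC-VCG attains the optimum of the restricted instance. That optimum is nonnegative, and it equals $\mathrm{OPT}$ with probability at least $1/N$.

*Lower bound.* Let $\lambda_t$ be the base-$(\Delta+1)$ digit vector of $t\in[N]$, and let
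$$\theta^k=\frac Bk\big(1,\Delta+1,\dots,(\Delta+1)^{d-1}\big).$$
Then $c_t(\theta^k)=Bt/k$. Say that a deterministic mechanism *serves* $k$ if it awards tier $k$ at $\theta^k$. By IR and BF, it then pays exactly $B$.

Suppose it serves both $k$ and $l$, with $k<l$. Type $\theta^l$ earns $0$ by reporting truthfully and $B-Bk/l>0$ by reporting $\theta^k$. So a deterministic truthful mechanism serves at most one index.

A universally truthful mechanism therefore has $\sum_kx_k(\theta^k)\le1$, and (5) gives $1/P\le1/N+2/Q$. If $N\ge2$, a deterministic mechanism leaves some index unserved, so $P\ge Q/2$. Letting $Q\to\infty$ proves both claims.

**(b)** Let the tiers be the $2^b$ leaves of a complete binary tree of depth $b$, ordered from left to right. Choose a prime $p\ge20\kappa b^2(b+1)$ with $p=O(\kappa b^3)$, and put $d=p^2$.

Assign to each node $x$ a different polynomial of degree at most $b$ over $\mathbb F_p$. There are enough, since $p^{b+1}\ge2^{b+1}$. Let $S_x\subseteq\mathbb F_p^2$ be the graph of that polynomial. Each $S_x$ has $p$ points, and two different graphs share at most $b$.

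Let $\lambda_t$ be the indicator of the union of the sets $S_x$ along the path from the root to $t$. Then $\langle\lambda_t,\mathbf 1_{S_x}\rangle$ equals $p$ if $x$ is on that path, and is at most $b(b+1)$ otherwise.

Let $Y_k$ be the set of right siblings of nodes on the path to $k$. It has at most $b$ members, and the path to $t$ meets it exactly when $t>k$. Define
$$\theta^k=\frac Bp\Big(\tfrac12\mathbf 1_{S_k}+2\kappa\sum_{x\in Y_k}\mathbf 1_{S_x}\Big).$$
Nodes off the path to $t$ contribute at most $\frac Bp(\frac12+2\kappa b)\,b(b+1)\le B/8$ to $c_t(\theta^k)$. Hence
$$c_t(\theta^k)\le\frac B8\quad(t<k),\qquad \frac B2\le c_k(\theta^k)\le\frac{5B}8,\qquad c_t(\theta^k)\ge2\kappa B\quad(t>k).$$
So (5) applies even when payments up to $\kappa B$ are allowed.

Suppose a deterministic truthful mechanism serves $k<l$, at payments $\pi_k$ and $\pi_l$. Truthfulness at $\theta^l$ gives $\pi_l\ge\pi_k+3B/8$. All such payments lie in $[B/2,\kappa B]$, so at most $1+\frac83(\kappa-\frac12)\le3\kappa$ indices are served.

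Thus $\sum_kx_k(\theta^k)\le3\kappa$ for a universally truthful mechanism. With $Q=2^{b+1}$, inequality (5) yields $1/P\le4\kappa/2^b$. □

### A.5 Theorem 5

**(a)** Let $q_{i,t}$ be the value of the single contract $(i,t)$. Let $\omega_1\ge\omega_2$ be the two largest of the numbers $\max\{0,w_i\}$, with $\omega_2=0$ if $n=1$. Put $L=\max_iL(d,D_i)$.

By Appendix A.2, the clipped lottery has expected welfare at least $\omega_1/L$, and BC-VCG has welfare at least $\omega_2$. We construct a third mechanism with expected welfare at least
$$(\mathrm{OPT}-\omega_1-3\omega_2)/128.\tag{8}$$
Mixing the three with weights proportional to $L$, $3$ and $128$ gives the factor $L+131$. The matching lower bound is Theorem 3, since a one-provider market is complement-free.

*Extracting a target.* Fix a set $R$ of providers and a number $X\ge0$ that does not depend on their reports. Put $A=B+X$ and
$$g(o)=\frac BA\min\{v(o),A\}.$$
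This function is subadditive across providers. Draw $z$ uniformly from $[0,1]$, and then let $U$ contain each provider independently with probability $z$. Define $h(o)=2\,\mathbb E\,g(o|U)$. Since $U$ and $U^c$ have the same distribution, $h\ge g$.

Let $G(z)=\mathbb E[g(o|U)\mid z]$, and let $o_{-i}$ be $o$ without provider $i$. Differentiating the polynomial $G$ gives
$$\sum_i\mathbb E[g(o|U)-g(o_{-i}|U)\mid z]=zG'(z).$$
Integrating by parts,
$$\sum_i\big(h(o)-h(o_{-i})\big)=2\int_0^1zG'(z)\,dz=2g(o)-h(o)\le B.\tag{9}$$

Choose $\bar o$ to maximize $h-c$ over feasible allocations within $R$. Let $\Phi$ be the maximum, and let $\Phi_{-i}$ be the maximum without provider $i$. The VCG price of $i$ is $c_i(\bar o)+\Phi-\Phi_{-i}$, where $c_i(\bar o)$ is its cost in $\bar o$. This price is at least $c_i(\bar o)$ and at most $h(\bar o)-h(\bar o_{-i})$. By (9), the prices total at most $B$.

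Now draw $U$ and buy $\bar o|U$ at these prices. For each fixed $U$, a provider in $U\cap R$ faces a VCG mechanism and every other provider gets nothing. So this procedure is truthful, IR and BF. Since $A\ge B$, its expected welfare is at least
$$\frac A{2B}h(\bar o)-\frac12c(\bar o)\ \ge\ \frac A{2B}\Phi\ \ge\ 0.$$

Let $F(R)$ be the largest welfare of a feasible allocation within $R$ that costs at most $B/2$. If $F(R)\ge X$, some such allocation $o$ has $c(o)=\beta B$ with $\beta\le\frac12$, and $v(o)\ge X+\beta B$. Then
$$\frac AB\Phi\ge\min\{v(o),A\}-\beta A\ge(1-\beta)X\ge\frac X2.$$
In that case the expected welfare is at least $X/4$.

*Choosing the target.* Let $R$ be a uniformly random set of providers, and set $X=F(R^c)$. Providers in $R^c$ get nothing, so truthfulness is preserved. By symmetry between $R$ and $R^c$, the expected welfare is at least
$$\tfrac18\,\mathbb E\min\{F(R),F(R^c)\}.\tag{10}$$

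Put $Y=(\mathrm{OPT}-\omega_1-\omega_2)/2$. We may assume $Y>\omega_2$, since otherwise (8) is nonpositive.

Welfare is subadditive across disjoint sets of providers. Start from an optimal allocation and delete a provider attaining $\omega_1$, which loses at most $\omega_1$. List the remaining providers and split them into the longest prefix of cost at most $B/2$, the next provider if there is one, and the rest. The rest also costs at most $B/2$, and the middle provider has stand-alone welfare at most $\omega_2$. So the prefix or the rest is an allocation $o'$ with cost at most $B/2$ and welfare at least $Y$.

Let $\psi(S)$ be the largest welfare of $o'|S'$ over $S'\subseteq S$. The function $\psi$ is monotone and subadditive, it is at most $F$, and it is at most $\omega_2$ on singletons.

Add providers to a set $S_1$ one at a time until $\psi(S_1)\ge(Y-\omega_2)/2$. Then $\psi(S_1)\le(Y+\omega_2)/2$, so the complement $S_2$ also satisfies $\psi(S_2)\ge(Y-\omega_2)/2$.

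For $j=1,2$, the larger of $\psi(S_j\cap R)$ and $\psi(S_j\cap R^c)$ is at least $(Y-\omega_2)/4$. Breaking ties by fair coins, the side that holds the larger value is uniform, independently for the two values of $j$. With probability $\frac12$ the two sides differ, and then both $F(R)$ and $F(R^c)$ are at least $(Y-\omega_2)/4$. So (10) is at least $(Y-\omega_2)/64$, which equals (8).

**(b)** Treat each nonempty feasible allocation $o$ as a tier of one fictitious provider. Its multiplier in $\{0,\dots,\Delta\}^{nd}$ concatenates the providers' multipliers, with zeros for absent providers. Its price is $p_o=\min\{v(o),B\}$.

Apply steps 1 and 2 of Section 4 to the joint report, with a welfare-maximizing acceptable allocation as the target. Let $(o_j)$ be the chosen sequence, taken to be empty if nothing is acceptable, and put
$$\Psi=\frac1K\sum_j\big(p_{o_j}-c_{o_j}(r)\big)\in[0,B].$$

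With probability $1/(n+1)$, run the lottery and reimburse the reported costs. For each $i$, with probability $1/(n+1)$, buy nothing and pay $\Psi$ to provider $i$. This mechanism is IR and BF.

By (3), the expected utility of provider $i$ is
$$\frac1{(n+1)K}\sum_j\big(p_{o_j}-c_{o_j}(\theta_i,r_{-i})\big),$$
which its true report maximizes.

Acceptable allocations have nonnegative welfare, and an optimal allocation is acceptable whenever $\mathrm{OPT}>0$. The factor is therefore at most $(n+1)L(nd,D)$, where $D$ is the spread of the fictitious provider. By the bound on the spread in Appendix A.3(a), this is $O(n^2d\ln(2nd\Delta))$. □
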